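\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\rT}{\mathrm T}
\newcommand{\tM}{\widetilde M}
\newcommand{\bfZ}{\mathbf Z}
\newcommand{\bfmu}{\boldsymbol\mu}
\newcommand{\pto}{\overset{p}{\to}}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Asymptotic Bias Theorem for Structured Mediation With Unobserved Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xu, Yang and Kang on the asymptotic bias of the posterior mean in mediation analysis with a spatially structured mediator. At the predicted bias, the error in each normal equation is a difference of two scaled noncentral chi-square variables with equal means. The chi-square variance formula then settles the unconfounded, unadjusted and adjusted cases together, with no expansion of the Gram matrix and no limit of a random matrix. The argument works for any number $L=o(n)$ of basis functions and also gives a convergence rate. We make explicit two conventions of the original proof, on the meaning of its limits and on conditioning on the estimated confounder, and show that the theorem is false if either is dropped.
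\end{abstract}

\section{Introduction}\label{sec:intro}

Mediation analysis with imaging data asks how much of the effect of an exposure on an outcome passes through a spatially indexed mediator \citep{Lindquist}. Bayesian Image Mediation Analysis (BIMA) \citep{BIMA} estimates the effect of the mediator under a Gaussian Process (GP) prior, assuming that all confounders are measured. The extension of \citet{XYK}, Bayesian Structured Mediation analysis with Unobserved confounders (BASMU), adds an estimate of the hidden confounding term to the outcome model.

The main theorem of \citet[Theorem 1]{XYK} gives the limiting bias of the posterior mean under both methods. Their proof, the only one we know, proceeds through matrix limits. It rewrites the bias with an inversion identity and controls the prior through the singular values of a matrix product. It then splits the regularized Gram matrix into four terms and the cross-product into two, finds the six limits, and passes the limit through the inverse.

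Two ideas from linear regression suggest a shorter route. The first is to center the normal equations at the intended limit, so that only one score vector has to be bounded. This is the deterministic inequality of \citet[Theorem 2.1]{KBBC}, which is the closest precedent for our argument; see also \citet{HKZ} for ridge regression with independent and identically distributed observations. The second is that noise in the covariates adds a ridge penalty to the expected squared loss \citep{Bishop,Hastie}. Neither idea by itself bounds the score in the present model, where the residual is dependent on the design and the subjects have arbitrary, unequal means.

We obtain that bound by polarization. Each coordinate of the score is a quarter of the difference between the losses at two points placed symmetrically about the minimizer of the expected loss. The two losses have equal means, because a parabola is symmetric about its vertex, and each is a scaled noncentral chi-square variable with variance $O(n)$. Hence the score has norm $O_p(\sqrt{nL})=o_p(n)$. This one scalar calculation replaces the six limits, and the proof invokes no result from the papers above.

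Section~\ref{sec:method} states the model, the theorem and the two conventions inherited from the original proof. Section~\ref{sec:scope} examines those conventions, and Section~\ref{sec:discussion} concludes. The complete proof of the theorem is in Supplementary Section~\ref{supp:thm} and does not depend on Section~\ref{sec:scope}.

\section{Structured Mediation Framework in Basis Coordinates}\label{sec:method}

For subject $i=1,\dots,n$, let $M_i(s)$ be the mediator and $E_i(s)$ its mean function, which includes the unobserved spatial effect $\eta_i(s)$. Let $\psi_1,\psi_2,\dots$ be the orthonormal eigenfunctions of the GP kernel, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\theta_{E,i,l}=\int E_i\psi_l$. Collect the first $L=o(n)$ coefficients of the mediators in $\tM\in\R^{n\times L}$. The model analyzed by \citet{XYK} is
\begin{equation}\label{eq:model}
\tM=\bfmu+\sigma_M\bfZ,\qquad \mathbf Y=\tM\theta_\beta^0+U^0+\epsilon_Y .
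\end{equation}
Here $\bfmu=(\theta_{E,i,l})$ is deterministic, $\sigma_M>0$, the entries of $\bfZ$ are independent $N(0,1)$, and $\epsilon_Y\sim N(0,\sigma_Y^2I_n)$ is independent of $\bfZ$. The original theorem treats the effects of the exposure and the observed confounders on the outcome as known, so we have subtracted them from $\mathbf Y$. The vector $\theta_\beta^0$ holds the coefficients of the true mediator effect $\beta^0\in L^2$, and hence $\|\theta_\beta^0\|=O(1)$. The deterministic vector $U^0\in\R^n$ is the effect of the $\eta_i$ on the outcomes. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $e_l$ is the $l$-th coordinate vector.

\subsection{Posterior Means With and Without Adjustment}

The coefficients $\theta_{\beta,l}$ have independent $N(0,\sigma_\beta^2\lambda_l)$ priors. Write
\[
A=\tM^\rT\tM,\qquad P=(\sigma_Y^2/\sigma_\beta^2)\diag(\lambda_1^{-1},\dots,\lambda_L^{-1}).
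\]
Given an estimate $\widehat U$ of $U^0$, the BIMA and BASMU posterior means are
\[
\widehat\theta_\beta^B=(A+P)^{-1}\tM^\rT\mathbf Y,\qquad
\widehat\theta_\beta^F=(A+P)^{-1}\tM^\rT(\mathbf Y-\widehat U).
\]
As in \citet{XYK}, the bias is the error averaged over $\epsilon_Y$ with $\tM$ and $\widehat U$ held fixed. For either estimator it equals
\begin{equation}\label{eq:bias}
\bias(\widehat\theta_\beta)=(A+P)^{-1}\tM^\rT(\tM\theta_\beta^0+u)-\theta_\beta^0,
\end{equation}
where the remaining confounding is $u=U^0$ for BIMA and $u=U^0-\widehat U$ for BASMU.

\subsection{Bias Analysis}

Define $H_n=\bfmu^\rT\bfmu/n$, $h_n^0=\bfmu^\rT U^0/n$ and $\widehat h_n=\bfmu^\rT\widehat U/n$.

\begin{assumption}\label{asm:design}
There are positive constants $c_{\min},c_{\max},c_\lambda,a_\lambda$ such that (i) the event $\Omega_n$ that all eigenvalues of $A/n$ lie in $[c_{\min},c_{\max}]$ has probability tending to one; (ii) $\lambda_L>c_\lambda n^{-1+a_\lambda}$; and (iii) $\|U^0\|^2=O(n)$.
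\end{assumption}

\begin{assumption}\label{asm:limits}
The entries of $H_n$, $h_n^0$ and $\widehat h_n$ converge to the finite entries of $H$, $h^0$ and $\widehat h$, respectively. The last convergence is in probability, and $\widehat h$ may be random.
\end{assumption}

\begin{assumption}[BASMU only]\label{asm:offset}
The vector $\widehat U$ is deterministic or independent of $\bfZ$, and $\|\widehat U\|^2=O_p(n)$.
\end{assumption}

\textit{Remark.} Assumptions~\ref{asm:design} and~\ref{asm:limits} are the stated hypotheses of \citet{XYK}, except that we need no exponential rate for $\Pr(\Omega_n)$. Their proof also uses two conventions. It takes the limits in Assumption~\ref{asm:limits} as limits of whole matrices and vectors. After conditioning on $\widehat U$, it treats $\widehat U$ in the same way as $U^0$, which is Assumption~\ref{asm:offset}. We state both conventions explicitly because the conclusion can fail without them (Section~\ref{sec:scope}).

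\begin{theorem}\label{thm:bias}
Let $L=o(n)$. Under Assumption~\ref{asm:design}, and for BASMU also Assumption~\ref{asm:offset},
\begin{equation}\label{eq:rate}
\|\bias(\widehat\theta_\beta)-b_n\|=O_p\big(\sqrt{L/n}+n^{-a_\lambda}\big),
\qquad b_n:=(H_n+\sigma_M^2I_L)^{-1}\bfmu^\rT u/n .
\end{equation}
In particular, the conclusions of \citet[Theorem 1]{XYK} hold:

(i) If $U^0=0$, then $\bias(\widehat\theta_\beta^B)\pto0$.

(ii) If the limits in Assumption~\ref{asm:limits} hold in norm, which for bounded $L$ is just Assumption~\ref{asm:limits}, then
\begin{equation}\label{eq:limits}
\bias(\widehat\theta_\beta^B)\pto(H+\sigma_M^2I_L)^{-1}h^0,\qquad
\bias(\widehat\theta_\beta^F)\pto(H+\sigma_M^2I_L)^{-1}(h^0-\widehat h).
\end{equation}
\end{theorem}

\textit{Remark.} When $L$ varies with $n$, the symbols $H,h^0,\widehat h$ denote leading blocks of size $L$, and convergence means that the norm of the difference tends to zero. For images with a fixed number $p$ of voxels, $\tM$ has rank at most $p$. Assumption~\ref{asm:design}(i) then forces $L\le p$ for large $n$, so $L$ is bounded.

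\textit{Implications.} (a) By \eqref{eq:rate}, a limit formula holds for the bias if and only if it holds for $b_n$, which involves neither $\bfZ$ nor the prior. (b) The proof shows that $\|b_n\|\le\|u\|/(\sigma_M\sqrt n)$. Up to $o_p(1)$, the BASMU bias is therefore at most the root mean squared error of $\widehat U$ divided by $\sigma_M$.

\section{Scope of the Limit Formulas}\label{sec:scope}

\subsection{A growing number of basis functions}

For unbounded $L$, entrywise convergence is weaker than convergence in norm. It is enough when the mean functions do not drift toward ever higher frequencies.

\begin{proposition}\label{prop:growing}
(i) Under Assumptions~\ref{asm:design}--\ref{asm:offset}, the limits \eqref{eq:limits} hold for every $L=o(n)$ provided that
\begin{equation}\label{eq:trace}
\frac1n\sum_{i=1}^n\sum_{l=1}^\infty\theta_{E,i,l}^2\to\sum_{l=1}^\infty H_{l,l}<\infty .
\end{equation}

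(ii) There is a model with $L=O(\log n)$ that satisfies Assumptions~\ref{asm:design}--\ref{asm:offset}, with $1-\Pr(\Omega_n)$ exponentially small, in which \eqref{eq:limits} fails in the first coordinate.
\end{proposition}

\textit{Remark.} The example that \citet{XYK} give for their assumptions has the $E_i$ drawn independently from one process with finite second moment. If $\bE\|E_1\|_{L^2}^2<\infty$, the strong law of large numbers gives \eqref{eq:trace} for almost every such draw.

\subsection{An arbitrary estimate of the confounder}

If $\widehat U$ is computed from the observed mediator, conditioning on it can change the law of $\bfZ$. The next result identifies exactly when the BASMU formula remains valid.

\begin{proposition}\label{prop:offset}
Let $L$ be fixed and let Assumptions~\ref{asm:design} and~\ref{asm:limits} hold, with no other restriction on $\widehat U$. The second limit in \eqref{eq:limits} holds if and only if $\bfZ^\rT\widehat U/n\pto0$.
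\end{proposition}

\textit{Remark.} Take $L=1$, $\bfmu=0$ and $U^0=0$. Assumptions~\ref{asm:design} and~\ref{asm:limits} hold for every $\widehat U$, and the predicted bias is zero. For the shrinkage estimate $\widehat U=w\tM$ with $0<w<1$, however, \eqref{eq:bias} converges in probability to $-w$. For the deterministic choice $\widehat U_i=i$, the variable $\bfZ^\rT\widehat U/n$ is normal with variance at least $n/3$, and the formula fails again. Thus neither half of Assumption~\ref{asm:offset} can simply be deleted.

\section{Conclusion and Discussion}\label{sec:discussion}

The bias theorem of \citet{XYK} follows from the normal equations and the first two moments of a noncentral chi-square variable. The proof also explains the form of the result. The term $\sigma_M^2I_L$ is the ridge penalty created by the mediator noise, and $L=o(n)$ is what makes $L$ fluctuations of size $\sqrt n$ negligible against $n$ in norm.

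Like the original theorem, our analysis treats the variance parameters and the effects of the observed covariates as known. We have not characterized the case in which $L$ is unbounded and Assumption~\ref{asm:offset} also fails. Nor do we claim that the two-stage estimator of \citet{XYK}, which reuses the mediator data, meets the condition of Proposition~\ref{prop:offset}.

\newpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proof of Theorem \ref{thm:bias}}\label{supp:thm}

\begin{proof}
Since $u$ is independent of $\bfZ$ and $\|u\|^2=O_p(n)$, it suffices to prove \eqref{eq:rate} uniformly over deterministic $u$ with $\|u\|^2\le Kn$, for each constant $K$. We also have $\|\bfmu\|^2\le c_{\max}n$ once $\Pr(\Omega_n)>1/2$. Indeed, for a unit vector $t$, the event $(\bfmu t)^\rT\bfZ t\ge0$ has probability at least $1/2$, so it meets $\Omega_n$, and there $\|\bfmu t\|^2\le\|\tM t\|^2\le c_{\max}n$.

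Let $Q(t)=\|u-\tM t\|^2$. Because $u-\tM t\sim N(u-\bfmu t,\ \sigma_M^2\|t\|^2I_n)$, and the square of an $N(m,s^2)$ variable has mean $m^2+s^2$ and variance $4m^2s^2+2s^4$,
\begin{equation}\label{eq:chisq}
\bE Q(t)=\|u-\bfmu t\|^2+n\sigma_M^2\|t\|^2,\qquad
\Var Q(t)\le4\sigma_M^2\|t\|^2\,\bE Q(t).
\end{equation}
Thus $\Var Q(t)=O(n)$ uniformly over bounded $t$. The quadratic $\bE Q$ is minimized at $b_n$, and $b_n$ is bounded because $n\sigma_M^2\|b_n\|^2\le\bE Q(b_n)\le\bE Q(0)=\|u\|^2$.

By polarization, the score $S(t)=\tM^\rT(u-\tM t)$ has coordinates
\begin{equation}\label{eq:polar}
S_l(t)=\tfrac14\{Q(t-e_l)-Q(t+e_l)\}.
\end{equation}
At $t=b_n$ the two terms have equal means, since a quadratic is symmetric about its minimizer, and each has variance $O(n)$. Summing over $l$ gives $\bE\|S(b_n)\|^2=O(nL)$.

Finally, \eqref{eq:bias} gives, for every $t$,
\begin{equation}\label{eq:normal}
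(A+P)\{\bias(\widehat\theta_\beta)-t\}=S(t)-P(\theta_\beta^0+t).
\end{equation}
At $t=b_n$ the right side has norm $O_p(\sqrt{nL}+n^{1-a_\lambda})$, by Markov's inequality and Assumption~\ref{asm:design}(ii). On $\Omega_n$ we have $A+P\succeq c_{\min}nI_L$. This proves \eqref{eq:rate}.

\medskip\noindent\textbf{Proof of Part (i).} Here $u=0$, so $b_n=0$.

\medskip\noindent\textbf{Proof of Part (ii).} Let $h=h^0$ for BIMA and $h=h^0-\widehat h$ for BASMU. Then
\begin{equation}\label{eq:pass}
(H+\sigma_M^2I_L)b_n-h=(H-H_n)b_n+(\bfmu^\rT u/n-h)\pto0 .
\end{equation}
As a limit of Gram matrices, $H$ is positive semidefinite, so $\|(H+\sigma_M^2I_L)^{-1}\|\le\sigma_M^{-2}$. Multiplying by this inverse and using \eqref{eq:rate} gives \eqref{eq:limits}.
\end{proof}

\section{Proof of Proposition \ref{prop:growing}}

\begin{proof}
\textbf{Proof of Part (i).} Regard $H_n,h_n^0,\widehat h_n$ as infinite arrays, and set $T_{n,J}=\sum_{l>J}(H_n)_{l,l}$. By \eqref{eq:trace} and Assumption~\ref{asm:limits}, $\lim_nT_{n,J}=\sum_{l>J}H_{l,l}$, which tends to zero as $J\to\infty$. The Cauchy--Schwarz inequality gives
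\[
\sum_{\max(l,l')>J}(H_n)_{l,l'}^2\le2T_{n,0}T_{n,J},\qquad
\sum_{l>J}\big\{(h_n^0)_l^2+(\widehat h_n)_l^2\big\}\le\frac{\|U^0\|^2+\|\widehat U\|^2}{n}\,T_{n,J}.
\]
The finitely many remaining entries converge. Hence the three arrays are Cauchy in $\ell^2$, the last in probability, and converge in $\ell^2$ to their entrywise limits. The $\ell^2$ norm of an array bounds the norm of each leading block, so Theorem~\ref{thm:bias}(ii) applies.

\medskip\noindent\textbf{Proof of Part (ii).} Let $k(i)=\min\{k\ge2:i\le k!\}$, and take
\[
L=k(n),\quad E_i=\eta_i=\psi_1+\psi_{k(i)},\quad U_i^0=\int\eta_i\psi_1=1,\quad
\widehat U=0,\quad\sigma_M=1,\quad\lambda_l=l^{-2}.
\]
Then $L=O(\log n)$, and Assumption~\ref{asm:design}(ii) holds with $a_\lambda=1/2$. Assumptions~\ref{asm:design}(iii) and~\ref{asm:offset} are immediate.

For Assumption~\ref{asm:design}(i) we use \citet[Theorem II.13]{DS}: if $m\ge L$ and $x>0$, then with probability at least $1-2e^{-x^2/2}$ all singular values of an $m\times L$ matrix of independent standard normal variables are within $\sqrt L+x$ of $\sqrt m$. Choose $N\in\R^{n\times(n-L)}$ with orthonormal columns and $N^\rT\bfmu=0$. For every unit vector $t$,
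\[
\|N^\rT\bfZ t\|\le\|\tM t\|\le\sqrt{2n}+\|\bfZ\|.
\]
Apply the quoted bound to $N^\rT\bfZ$ and to $\bfZ$ with $x=\sqrt n/4$. For large $n$, the eigenvalues of $A/n$ lie in $[1/4,9]$ with probability at least $1-4e^{-n/32}$.

Each $\psi_l$ with $l\ge2$ occurs in only finitely many $E_i$. Therefore Assumption~\ref{asm:limits} holds with $H=e_1e_1^\rT$, $h^0=e_1$ and $\widehat h=0$, and \eqref{eq:limits} predicts the bias $e_1/2$. At $n=k!$ with $k\ge3$, however, all but a fraction $1/k$ of the rows of $\bfmu$ equal $v^\rT$, where $v=e_1+e_k$. So $H_n=vv^\rT+O(1/k)$ and $h_n^0=v+O(1/k)$ in norm. The identity in \eqref{eq:pass}, with $vv^\rT$ and $v$ in place of $H$ and $h$, gives
\[
b_n=(vv^\rT+I_L)^{-1}v+O(1/k)=v/3+O(1/k).
\]
By \eqref{eq:rate}, the first coordinate of the bias tends in probability to $1/3$ along $n=k!$, and not to $1/2$.
\end{proof}

\section{Proof of Proposition \ref{prop:offset}}

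\begin{proof}
Apply \eqref{eq:chisq} and \eqref{eq:polar} with $u=U^0$. For fixed $t$, the vector $\tM^\rT(U^0-\tM t)$ has mean $n\{h_n^0-(H_n+\sigma_M^2I_L)t\}$ and coordinate variances $O(n)$. Hence
\[
n^{-1}\tM^\rT(U^0-\tM t)\pto h^0-(H+\sigma_M^2I_L)t .
\]
Both sides are affine in $t$ and $L$ is fixed. The convergence therefore extends from $t=0,e_1,\dots,e_L$ to the random point $b=(H+\sigma_M^2I_L)^{-1}(h^0-\widehat h)$, where the right side equals $\widehat h$. Also $\tM^\rT\widehat U/n=\widehat h_n+\sigma_M\bfZ^\rT\widehat U/n$ and $\|P\|/n\to0$. The algebraic identity \eqref{eq:normal}, with $u=U^0-\widehat U$ and $t=b$, now reads
\[
n^{-1}(A+P)\{\bias(\widehat\theta_\beta^F)-b\}=-\sigma_M\bfZ^\rT\widehat U/n+o_p(1).
\]
On $\Omega_n$ the eigenvalues of $(A+P)/n$ lie in $[c_{\min},c_{\max}+o(1)]$, which gives both implications.
\end{proof}

\end{document}
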